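# Noise Limits of the Tensor Power Method With and Without Restarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tensor method for learning hidden Markov models runs power iterations on a perturbed orthogonally decomposable $n\times n\times n$ tensor. Let $\eta$ be the operator norm of the symmetric perturbation multiplied by $\gamma_{\max}/\gamma_{\min}^2$, where the $\gamma_i$ are the eigenvalues. For every $\delta>0$ we construct inputs with $\eta\le n^{-2/3+\delta}$ on which $O(\log^2 n)$ exact iterations from a uniformly random start approach no eigenvector, even with polynomially many restarts. Likewise $O(\log^4 n)$ iterations fail at $n^{-4/7+\delta}$, $O(\log^8 n)$ iterations fail at $n^{-8/15+\delta}$, and so on. The exponent $2/3$ is optimal. If $\eta\le n^{-2/3-\delta}$, $\gamma_{\max}/\gamma_{\min}\le n$, and deflation is done by projection, then one start and $O(\log^2 n)$ iterations per eigenvector, plus a doubly logarithmic term in the accuracy, recover the whole decomposition with high probability.

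## 1 Noise Tolerance of the Tensor Decomposition Step

Consider a hidden Markov model (HMM) $A=\langle\alpha_0,\alpha_\infty,T,\{O_\sigma\}_{\sigma\in\Sigma}\rangle$ with $n$ states, defining a distribution $f_A$ on $\Sigma^*$. Balle et al. [2014, supplementary material] prove that their tensor method recovers $A$ from exact statistics, provided its observation, prefix and suffix matrices have rank $n$ and no state stops with certainty. They implement the decomposition step by the tensor power method, with a cap on the iterations and no random restarts. We ask how much error such a step can absorb, and whether restarts would let it absorb more.

We first recall the computation. Given a stochastic language $f$, prefixes $P$ and suffixes $S$, put $H(u,\sigma,v)=f(u\sigma v)$. Summing out one mode at a time gives matrices $\bar H_{P,\Sigma}$, $\bar H_{P,S}$ and $\bar H_{\Sigma,S}$. With $N$ a generalized inverse of $\bar H_{P,S}$, the method forms
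$$X_\Sigma=\bar H_{\Sigma,S}N\bar H_{P,\Sigma},\qquad Y_\Sigma=H(N^\top\bar H_{\Sigma,S}^\top,\,I,\,N\bar H_{P,\Sigma}),\qquad Z_\Sigma=Y_\Sigma(W,W,W),\tag{1}$$
where $W^\top X_\Sigma W=I$. For $f=f_A$ the result has the form $Z=\sum_{i\in[n]}\gamma_i v_i^{\otimes3}$, with $v_i$ orthonormal and $\gamma_i>0$. The power method on an approximation $\hat Z$ iterates
$$x_{t+1}=\hat Z(I,x_t,x_t)\,/\,\|\hat Z(I,x_t,x_t)\|.\tag{2}$$
We write $\|E\|$ for the maximum of $|E(x,x',x'')|$ over unit vectors. Arithmetic is exact throughout.

**Assumption 1.** We have $\hat Z=Z+E$ with $E$ symmetric and $\|E\|\le\varepsilon$, where $\varepsilon>0$. The ratio $\kappa=\gamma_{\max}/\gamma_{\min}$ is at most $n$.

Symmetry can be enforced by averaging over permutations of the modes, which does not increase $\|E\|$. We measure noise by $\eta=\kappa\varepsilon/\gamma_{\min}$.

Anandkumar et al. [2014, Theorem 5.1] allow $\varepsilon\le c\gamma_{\min}/n$, using polynomially many restarts and $O(\log n+\log\log(\gamma_{\max}/\varepsilon))$ iterations. To our knowledge this is the best published guarantee for uniformly random starts and arbitrary $E$. Wang and Anandkumar [2016] reach order $\gamma_{\min}/\sqrt n$ under further conditions on $E$, and note that for unstructured $E$ their requirement is again of order $\gamma_{\min}/n$. Order $\gamma_{\min}/\sqrt n$ is also reached with initializations computed from the tensor [Anandkumar et al., 2015] and with an exact rank-one solver [Mu et al., 2015]. Belkin et al. [2018] handle perturbations by inserting random jumps. The iteration lower bounds of Wu and Zhou [2022] concern random overcomplete tensors.

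Our first result is a family of lower bounds. For an integer $J\ge2$ let $a_J=2^{J-1}/(2^J-1)$. These exponents are $2/3,\,4/7,\,8/15,\dots$, and they decrease to $1/2$.

**Theorem 1.1.** *Fix $J\ge2$ and $\delta,C>0$. For all large $n$ there are $Z$ and $E$ satisfying Assumption 1, with $\kappa\le n^\delta$ and $\eta\le n^{-a_J+\delta}$, such that the following holds. If $x_0$ is uniform on the unit sphere, then with probability $1-n^{-\omega(1)}$ the iterates (2) satisfy*
$$\max_i|\langle x_t,v_i\rangle|\le 3/4\qquad\text{for all } t\le C(\log n)^{2^{J-1}}.$$
*Moreover, $Z$ is the output of (1) on an HMM satisfying the conditions of Balle et al., and $Z+E$ is the output of (1) on a stochastic language that differs from this HMM only on strings of length three.*

By a union bound, the conclusion holds simultaneously for polynomially many starts. No rule for selecting among them helps, and the failure occurs before any deflation. In particular, for each fixed $p$, a budget of $(\log n)^p$ iterations already fails at a noise level polynomially smaller than $n^{-1/2}$.

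To show that the case $J=2$ is tight, we analyze the method without restarts. We deflate by projection, as in FastICA [Hyvärinen, 1999]. The algorithm has a parameter $K$ and repeats the following round $n$ times.

1. Let $V$ be the orthogonal complement of the vectors output so far, and let $\Pi$ be the projection onto $V$. Draw one uniformly random unit vector $x\in V$.
2. Perform $K$ updates $x\leftarrow\Pi\hat Z(I,x,x)/\|\Pi\hat Z(I,x,x)\|$.
3. Perform $K$ updates (2), and output $\hat v=x$ and $\hat\gamma=\hat Z(x,x,x)$.

The first round is exactly the iteration in Theorem 1.1.

**Theorem 1.2.** *For each $\delta\in(0,1/6)$ there is a constant $C$ such that the following holds for all large $n$. Suppose Assumption 1 holds, $\eta\le n^{-2/3-\delta}$, and*
$$K\ge C\big(\log^2n+\log\log(\gamma_{\min}/\varepsilon)\big).$$
*Then with probability at least $1-n^{-3}$ the outputs can be labeled so that, for every $i\in[n]$,*
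$$\|\hat v_i-v_i\|\le2\varepsilon/\gamma_i,\qquad|\hat\gamma_i-\gamma_i|\le2\varepsilon .$$

Thus $2/3$ is the exact noise exponent for a budget of $O(\log^2n)$ iterations, with one start or with polynomially many. For bounded $\kappa$, Theorem 1.2 raises the known tolerance from $\gamma_{\min}/n$ to $\gamma_{\min}n^{-2/3-\delta}$. It is an improvement whenever $\kappa=o(n^{1/3-\delta})$.

In the proofs we rotate and rescale so that $v_i=e_i$ and $\gamma_{\min}=1$. Products of vectors are taken coordinatewise. We put $y=\gamma x$, so that the noiseless update is $y\mapsto y^2$. Only the direction of an iterate matters, so we may rescale it at any time. All statements are for large $n$.

## 2 Proof of the Lower Bound

The perturbation leads the iterates past $J$ saddle points in succession. Slowing an algorithm by a chain of saddles is an idea we take from Du et al. [2017], who design an objective of this kind for gradient descent. Here the saddles are those of $Z$, and only a small cubic term is available to connect them.

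The mechanism is as follows. Suppose an iterate is constant on a block of coordinates up to relative error $e^{-p}$, and small elsewhere. It stays near this position for $\Theta(p)$ steps. A constant fraction of these steps each multiply the differences inside the next block by $e^{-\Omega(p)}$. When the noise finally activates that block, it is constant up to $e^{-\Omega(p^2)}$.

### 2.1 The Construction

Constants in this section may depend on $J$, $\delta$ and $C$. Put
$$b=\tfrac14\min\{\delta,2^{-J}\},\quad \rho=n^{-b},\quad \Lambda=e^{\sqrt{\log n}},\quad C_0=250(1+C),\quad k=\lceil 11C_0/b\rceil .$$
For $1\le j\le J$ define
$$s_j=\big\lceil n^{(2^J-2^j)/(2^J-1)}\big\rceil,\qquad w_j=e^{-p_j},\qquad\text{where } p_1=C_0\log n,\quad p_{j+1}=p_j^2/250 .$$

Partition $[n]$ into blocks $B_0,\dots,B_J$. For $j\ge1$, block $B_j$ consists of two halves $B_j^+$ and $B_j^-$, each of size $s_j$, and has $\gamma_i=1$. The remaining $n-o(n)$ indices form $B_0$. Split them as evenly as possible into parts $B_0^0,\dots,B_0^k$. On $B_0^l$ set $\gamma_i=\tau_ln^b$, where $\tau_l=1+l/k$.

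Choose constants $c_0,\dots,c_k$ with
$$\sum_lc_l=0,\qquad\sum_lc_l\tau_l^{2^t}=0\quad(1\le t<k),\qquad\sum_lc_l\tau_l^{2^k}=1.\tag{3}$$
This system is nonsingular, because a nonzero polynomial with $k+1$ monomials has at most $k$ positive roots. Let $C_1=\sum_l|c_l|$.

Write $\operatorname{av}_B y$ for the mean of $y$ on $B$, and $m_j^\pm=\operatorname{av}_{B_j^\pm}y$. For $1\le j\le J$ define the linear forms
$$\Delta_0=\Lambda\sum_lc_l\operatorname{av}_{B_0^l}y,\qquad\Delta_j=m_j^+-m_j^-,$$
$$\ell_j=s_j\big(m_j^++(1-w_j)m_j^--(2-w_j)\operatorname{av}_{B_0}y\big).$$
Let $E$ be the symmetric tensor determined by
$$E(x,x,x)=3\sum_{j=0}^{J-1}\Delta_j^2\,\ell_{j+1}.\tag{4}$$
All these forms vanish at $y=\mathbf 1$. Hence the vector $\mu=(1/\gamma_i)_i$ satisfies
$$E(I,I,\mu)=0,\qquad Z(I,I,\mu)=I.\tag{5}$$

For $j\ge1$, let $h_j=\max_{i\in B_j}|y_i|$, and let $d_j$ be the largest difference between two entries of $y$ in the same half of $B_j$. Set $h_0=C_1\Lambda\max_{i\in B_0}|y_i|$ and $h_{J+1}=0$. Then $|\Delta_j|\le2h_j$ for $0\le j\le J$. Primes denote values after the update $x'=\hat Z(I,x,x)$.

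**Lemma 2.1.** *We have $\kappa\le n^\delta$ and $\kappa\|E\|\le n^{-a_J+\delta}$. For $j\ge1$ and $i\in B_j^\pm$,*
$$y_i'=y_i^2+u_i\Delta_{j-1}^2\pm\beta_j\Delta_j,\tag{6}$$
*where $u_i=1$ on $B_j^+$, $u_i=1-w_j$ on $B_j^-$, and $\beta_j$ does not depend on $i$ and satisfies $|\beta_j|\le\rho\max\{h_0,h_{j+1}\}$. Consequently*
$$d_j'\le2h_jd_j,\qquad\big|\Delta_j'-(m_j^++m_j^-+2\beta_j)\Delta_j-w_j\Delta_{j-1}^2\big|\le d_j^2 .\tag{7}$$
*For $i\in B_0$,*
$$C_1\Lambda\,|y_i'-y_i^2|\le\rho\big(h_0\max\{h_0,h_1\}+\max_j\Delta_j^2\big).\tag{8}$$

*Proof.* As linear forms in $x$, the forms $\Delta_0$, $\Delta_j$ and $\ell_j$ have norms $O(\Lambda n^{b-1/2})$, $O(s_j^{-1/2})$ and $O(s_j^{1/2})$. Both $\sqrt{s_1}/n$ and $\sqrt{s_{j+1}}/s_j$ are $O(n^{-a_J})$. Thus $\|E\|\le n^{-a_J+2b+o(1)}$, while $\kappa=2n^b$.

The vector $E(I,x,x)$ is the gradient of $\sum_j\Delta_j^2\ell_{j+1}$. This gives (6), with $\beta_j=2\ell_{j+1}/s_j$ for $j<J$ and $\beta_J=0$. The bound on $\beta_j$ follows from $|\ell_{j+1}|\le4s_{j+1}\max\{h_0,h_{j+1}\}$ and $s_{j+1}/s_j=o(\rho)$.

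The terms added to $y_i^2$ in (6) are constant on each half, which proves the first part of (7). For the second part, average (6) over each half and subtract. The remainder is a difference of two variances, each in $[0,d_j^2]$.

On $B_0$ the same gradient gives (8) with $n^{2b+o(1)}s_1/n$ in place of $\rho$. This factor is smaller than $\rho$ because $3b<1/(2^J-1)$. □

### 2.2 The Trajectory

Call $x$ *undecided* if $\max_i|x_i|\le\frac34\|x\|$. For $1\le j\le J$, say that $x$ is *at stage $j$* if, after rescaling, $y$ is positive on $B_j$ and
$$h_j=1,\qquad w_j^2\le\Delta_j\le w_j^{1/2},\qquad d_j\le w_j^{10},\qquad h_l\le\tfrac1{100}\ \ (l\ne j).\tag{9}$$
The cancellations in (3) keep $\Delta_0$ small for $k$ steps. This is long enough to suppress the initial randomness in $B_1$.

**Lemma 2.2.** *With probability $1-n^{-\omega(1)}$, the iterates $x_0,\dots,x_k$ are undecided and $x_{k+1}$ is at stage $1$.*

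*Proof.* Take $x_0=n^{-b}g$ with $g$ standard Gaussian, and iterate without rescaling. With probability $1-n^{-\omega(1)}$ we have $\|g\|_\infty\le\log n$, and on every $B_0^l$ the empirical moments of $g$ of order at most $2^{k+1}$ are within $n^{-1/3}$ of their expectations. The second assertion follows from Markov's inequality applied to arbitrarily high fixed powers. We work on this event.

We claim that for $t\le k$,
$$\max_{l}\max_{i\in B_0^l}\big|y_i-(\tau_lg_i)^{2^t}\big|\le n^{-b+o(1)},\qquad\max_{j\ge1}h_j\le n^{-b+o(1)}.\tag{10}$$
This holds at $t=0$. Suppose it holds at some $t<k$. Then $h_0\le n^{o(1)}$. Also $|\Delta_0|\le n^{-b+o(1)}$, by (3) if $t\ge1$ and because $g$ has mean zero if $t=0$. Now (6) and (8) give (10) at time $t+1$.

For $t\le k$ we therefore have $\|x_t\|_\infty\le n^{o(1)}$ and $\|x_t\|=\Omega(n^{1/2-b})$, so these iterates are undecided.

By (7), each of the first $k$ steps satisfies
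$$d_1'\le n^{-b+o(1)}d_1,\qquad|\Delta_1'|+d_1'\le n^{-b+o(1)}(|\Delta_1|+d_1)+o(w_1).$$
Since $n^{-bk}\le w_1^{11}$, at time $k$ we have $d_1\le w_1^{10}$ and $\Delta_1=o(w_1)$. At this time the last equation in (3) gives $\Delta_0=\Theta(\Lambda)$.

After one more step, every entry of $y$ on $B_1$ equals $(1+o(1))\Delta_0^2=\Theta(\Lambda^2)$. Moreover,
$$\Delta_1'=(1+o(1))w_1\Delta_0^2,\qquad d_1'\le w_1^{10},\qquad h_0'\le\Lambda(\log n)^{O(1)},\qquad h_j'=o(1)\ \ (j\ge2).$$
Dividing by $h_1'$ gives (9). □

The next lemma measures the time spent at one stage and shows that the following stage is reached.

**Lemma 2.3.** *Suppose $x$ is at stage $j$. Then $x$ and its next $\lfloor p_j/3\rfloor$ iterates are undecided. If $j<J$, a later iterate is at stage $j+1$, and all iterates until then are undecided.*

*Proof.* Write $p=p_j$, $w=w_j$ and $\theta=1/100$, and count time from $x$. Rescale after every update so that $h_j=1$. In this proof primes include the rescaling. Let $t_*$ be the first time at which $\Delta_j>\theta$, and put $h=\max_{l\ne j}h_l$.

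*The waiting time.* Suppose that at some time $y>0$ on $B_j$, $h\le\theta$, $w^2\le\Delta_j\le\theta$ and $d_j\le w^7$. Then the entries on $B_j$ lie in $[0.989,1]$. By (6) they remain positive, and the next rescaling divides by a number in $[0.999,1.001]$. Before rescaling, (6) and (8) bound every new $h_l$ with $l\neq j$ by $5h^2+2\rho h+\Delta_j^2$. Together with (7), this gives
$$1.9\Delta_j\le\Delta_j'\le2.1\Delta_j+w,\qquad d_j'\le2.1d_j,\qquad h'\le h/10+2\Delta_j^2 .\tag{11}$$

We have $2.1^{3.2p}w^{10}\le w^7$ and $1.9^{\lfloor3.2p\rfloor}w^2>1$. Induction from (9) therefore shows that $t_*\le3.2p$ and that (11) holds at all times before $t_*$. At time $t_*$ we have $\theta<\Delta_j\le2.2\theta$, $h\le\theta$ and $d_j\le w^7$.

The upper recursion for $\Delta_j$ gives $\Delta_j\le2\cdot2.1^tw^{1/2}\le e^{-p/4}$ for $t\le p/3$. Thus $t_*>p/3$. Up to time $t_*$ at least two entries of $x$ lie in $[0.97,1]$, and none exceeds $1$ in absolute value. All these iterates are undecided, which proves the first assertion.

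*Contraction in the next block.* Now let $j<J$. Write $\tilde w=w_{j+1}$ and $D=|\Delta_{j+1}|+d_{j+1}$. Initially $D\le1$. Since $|\beta_{j+1}|\le\rho h$ and $d_{j+1}\le2h$, before time $t_*$ equation (7) gives
$$d_{j+1}'\le5h\,d_{j+1},\qquad D'\le5hD+2\tilde w\Delta_j^2 .\tag{12}$$
Here $5h\le1/20$ always. For $t\le p/3$, (11) gives $h\le10^{-t}+3e^{-p/2}$. Hence $5h\le e^{-p/3}$ for $p/6\le t\le p/3$. The product of the factors $5h$ before time $t_*$ is therefore at most $e^{-p^2/20}=\tilde w^{12.5}$. At time $t_*$ we obtain
$$d_{j+1}\le\tilde w^{12.5},\qquad D\le\tilde w^{12.5}+3\theta^2\tilde w\le4\theta^2\tilde w .\tag{13}$$

Let $h_*=\max_{l\notin\{j,j+1\}}h_l$. Equations (6) and (8) give $h_*'\le h_*/10+2D^2+2\rho$, while (12) gives $D\le20^{-t}+3\theta^2\tilde w$. Since $t_*\to\infty$, we have $h_*=o(1)$ at time $t_*$.

*Passing to the next stage.* Perform thirteen more steps, without rescaling. Let $q<0.99$ be the value of $1-\Delta_j$ at time $t_*$, and let $z_0$ be the value of $m_{j+1}^+$ at that time. Define
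$$z_{t+1}=z_t^2+(1-q^{2^t})^2 .$$
Fix $t\le13$. By (6)–(8) and induction, the following hold at time $t_*+t$, up to errors $o(1)$:

- The entries on $B_j^+$ equal $1$, and those on $B_j^-$ equal $q^{2^t}$.
- The entries on $B_{j+1}$ equal $z_t$.
- $h_*=0$.

The largest entry is thus attained, up to $o(1)$, at two or more indices with $\gamma_i=1$. So these iterates are undecided.

For $t\ge8$ we have $(1-q^{2^t})^2\ge0.85$. Hence $z_9,\dots,z_{13}$ are at least $0.85$, $1.57$, $3.3$, $11$ and $120$. They are also bounded above by an absolute constant.

It remains to follow $\Delta_{j+1}$ through these steps. By (7) and (13), after the first one it is at least
$$\theta^2\tilde w-0.03\cdot4\theta^2\tilde w-\tilde w^{25}\ge\theta^2\tilde w/2 .$$
In each later step its multiplier in (7) is $2z_t+o(1)$, which is bounded and at least $\theta^2$. The forcing term is nonnegative and $O(\tilde w)$ in all thirteen steps. At the end, $\Delta_{j+1}$ is therefore positive and of order $\tilde w$, and $d_{j+1}=O(\tilde w^{12.5})$. Dividing by $h_{j+1}\ge120-o(1)$ gives (9) for stage $j+1$. □

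### 2.3 Realization by a Stochastic Language

An arbitrary perturbation of $Z$ need not come from a Hankel tensor, since the whitening in (1) is computed from the same data. Property (5) guarantees that ours does.

**Lemma 2.4.** *There are an HMM $A$ and a stochastic language $\tilde f$, agreeing with $f_A$ outside $\Sigma^3$, on which (1) returns $Z$ and $Z+E$ respectively, up to a common rotation and positive factor. Here $P=S=\{\lambda\}\cup\Sigma$, with $\lambda$ the empty string. The observation, prefix and suffix matrices of $A$ have rank $n$, and all its stopping probabilities are $1/2$.*

*Proof.* Let $\Sigma=[n]$, $T=I$ and $\alpha_\infty=\frac12\mathbf 1$. Let $\alpha_0(i)=4c\gamma_i^{-2}$, where $c$ normalizes the sum to one. Conditioned on not stopping, state $i$ emits according to $o_i=(1-\zeta)\mathbf 1/n+\zeta e_i$, for a small $\zeta>0$.

Define $r_i\in\mathbb R^P$ by $r_i(\lambda)=1$ and $r_i(\sigma)=o_i(\sigma)/2$. The observation, prefix and suffix matrices have columns $o_i/2$, $\alpha_0(i)r_i$ and $r_i/2$, so each has rank $n$. Let $L$ and $G$ have columns $r_i/\gamma_i$ and $o_i/\gamma_i$. Then the Hankel tensor of $f_A$ is
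$$H=c\,Z(L^\top,G^\top,L^\top),\qquad\text{with}\quad L^\top e_\lambda=G^\top\mathbf 1=\mu,\quad L^\top\mathbf 1=\tfrac32\mu .$$

Replace $Z$ by $Z+E$ in this formula. By (5), entries with an empty prefix or suffix do not change. The other entries correspond bijectively to $\Sigma^3$, and again by (5) their changes sum to zero. For fixed $n$ and $\zeta\to0$, these changes are $O(\zeta^3)$, whereas $f_A$ tends to $1/(16n^3)$ on $\Sigma^3$. For small $\zeta$ we therefore obtain the Hankel tensor of a stochastic language $\tilde f$.

By (5), both languages give
$$\bar H_{P,\Sigma}=\tfrac{3c}2LG^\top,\qquad\bar H_{P,S}=cLL^\top,\qquad\bar H_{\Sigma,S}=\tfrac{3c}2GL^\top .$$
Since $L$ has full column rank, $L^\top NL=I/c$. It follows that $X_\Sigma=\frac{9c}4GG^\top$ for both. It also follows that $Y_\Sigma=\frac{9c}4Z(G^\top,G^\top,G^\top)$ for $f_A$, and the same with $Z+E$ for $\tilde f$. Finally, $W^\top X_\Sigma W=I$ makes $G^\top W$ a positive multiple of an orthogonal matrix. □

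*Proof of Theorem 1.1.* Lemma 2.1 bounds $\kappa$ and $\eta$, with $\varepsilon=\|E\|$. By Lemmas 2.2 and 2.3, with probability $1-n^{-\omega(1)}$ the iterates remain undecided until they reach stage $J$, and for $\lfloor p_J/3\rfloor$ further steps. Since $p_J=250((1+C)\log n)^{2^{J-1}}$, this exceeds the required time. Lemma 2.4 gives the last assertion, because the other conclusions are invariant under rotation and scaling. □

## 3 Proof of the Matching Upper Bound

The construction above transfers the iterate from $B_1$ to $B_2$. Below the exponent $2/3$ such a second transfer is impossible. We show that after $\log_2\log n+O(1)$ steps the noise can no longer revive a small coordinate. We then show that these initial steps cannot create a near-tie that lasts more than $O(\log^2n)$ further steps.

Constants in this section depend only on $\delta$. Recall that $\kappa\le n$ and $\kappa\varepsilon\le n^{-2/3-\delta}$.

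### 3.1 Reduction to One Round

Suppose the earlier rounds have returned $\hat v_i$ for $i\in F$, with $\|\hat v_i-e_i\|\le2\varepsilon/\gamma_i$. Let $r=n-|F|\geq 1$. Let $U:V\to\mathbb R^r$ delete the coordinates in $F$. On $\mathbb R^r$ we use $\gamma$ and $\mu$ for the restricted vectors, and we put $M(\xi)=\|\gamma\xi\|_\infty$. Set $\beta=4\varepsilon^2n$.

**Lemma 3.1.** *The map $U$ is invertible, with squared singular values in $[1-\beta,1]$. In the coordinates $\xi=Ux$, the unnormalized projected update is*
$$Q(\xi)=\gamma\xi^2+R(\xi,\xi),$$
*where $R$ is symmetric and bilinear, and*
$$\|R(\xi,\zeta)\|\le\beta\|\gamma\xi\zeta\|+2\varepsilon\|\xi\|\|\zeta\|\le\big(\beta M(\xi)+2\varepsilon\|\xi\|\big)\|\zeta\|.\tag{14}$$
*We have $Q(\xi)\ne0$ for $\xi\ne0$. The image under $U$ of a standard Gaussian on $V$ has density at most twice the standard Gaussian density on $\mathbb R^r$.*

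*Proof.* For $x\in V$ and $i\in F$ we have $|x_i|=|\langle e_i-\hat v_i,x\rangle|\le2\varepsilon\|x\|/\gamma_i$. Thus $\|Ux\|^2\ge(1-\beta)\|x\|^2$. Since $\dim V\ge r$, the first assertion follows.

For $x=U^{-1}\xi$ and $\tilde x=U^{-1}\zeta$, the remainder is
$$R(\xi,\zeta)=(UU^\top-I)(\gamma\xi\zeta)+U\Pi\Big(\sum_{i\in F}\gamma_ix_i\tilde x_ie_i+E(I,x,\tilde x)\Big).$$
The second term has norm at most $(4\varepsilon^2\sqrt n+\varepsilon)\|x\|\|\tilde x\|$, which proves (14). It follows that $\|Q(\xi)\|\ge((1-\beta)n^{-1/2}-2\varepsilon)\|\xi\|^2$, so $Q(\xi)\neq0$ for $\xi\ne0$.

Finally, $UU^\top\preceq I$ and $\operatorname{tr}(I-UU^\top)=\sum_{i\in F}\|\Pi e_i\|^2\le\beta$. The density ratio is therefore at most $\det(UU^\top)^{-1/2}\le(1-\beta)^{-1/2}\le2$. □

At the cost of doubling failure probabilities, we may now start from a standard Gaussian $g\in\mathbb R^r$. We write $Q^t$ for the $t$-fold composition of $Q$.

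### 3.2 Concentration of the Iterates

Call $\xi\ne0$ *concentrated* if $\|\xi\|\le n^{1/3}M(\xi)$.

**Lemma 3.2.** *There is an integer $t_0$ with $2^{t_0}=O(\log n)$ such that, with probability at least $1-n^{-5}$, the vector $Q^t(g)$ is concentrated for some $t\le t_0$.*

*Proof.* Put $\theta=\delta/40$, and let $t_0$ be the least integer with $(1+\theta/2)^{2^{t_0}}>2n^{3/2}$. If $r\le n^{2/3}$, every nonzero vector is concentrated. Assume $r>n^{2/3}$.

Write $\Psi(a)=\Pr(|g_1|>a)$, and choose $\ell$ so that
$$\sum_i\Psi\big((1-\theta)\ell/\gamma_i\big)=n^{2/3}/8 .$$
Since $\gamma_i\ge1$ and $\Psi(1)>1/8$, we have $\ell\ge1$. Call $i$ *low* if $\gamma_i|g_i|\le(1-\theta)\ell$, and *high* if $\gamma_i|g_i|\ge(1+\theta)\ell$.

Terms of the sum with argument greater than $2\sqrt{\log n}$ contribute at most $1$ in total. For $a\le2\sqrt{\log n}$, the Mills ratio bound $-(\log\Psi)'(a)\le1+a$ gives $\Psi((1+3\theta)a)\ge n^{-30\theta}\Psi(a)$. As $(1+\theta)/(1-\theta)\le1+3\theta$, the expected number of high indices is $\Omega(n^{2/3-3\delta/4})$. By Chernoff bounds, the following hold with probability at least $1-n^{-5}$:

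- At least $n^{2/3-\delta}$ indices are high.
- At most $n^{2/3}/4$ indices are not low.
- $\|g\|^2\le2n$.

On this event put $\xi_t=Q^t(g/\ell)$, and suppose that no $\xi_t$ with $t\le t_0$ is concentrated. Let $t_*$ be the first time at which $\|\xi_t\|^2>4n$. For $t<\min\{t_*,t_0\}$, (14) gives
$$\|\gamma R(\xi_t,\xi_t)\|\le\kappa(\beta n^{-1/3}+2\varepsilon)4n\le12n^{1/3-\delta}.$$
Call $i$ *disturbed* if $|\gamma_iR_i(\xi_t,\xi_t)|>\theta/2$ at one of these times. There are $O(t_0n^{2/3-2\delta})=o(n^{2/3-\delta})$ disturbed indices.

Some high index $i$ is therefore undisturbed. For $t\le\min\{t_*,t_0\}$, induction gives
$$|\gamma_i\xi_{t,i}|\ge(1+\theta/2)^{2^t}+\theta/2 .$$
Since $\gamma_i\le n$, the choice of $t_0$ forces $t_*\le t_0$.

An undisturbed low index satisfies $|\gamma_i\xi_{t,i}|\le1-\theta$ up to time $t_*$, because $(1-\theta)^2+\theta/2\le1-\theta$. These indices contribute at most $n<\|\xi_{t_*}\|^2/4$ to the squared norm. There are at most $n^{2/3}/2$ other indices, so
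$$\tfrac34\|\xi_{t_*}\|^2\le\tfrac12n^{2/3}M(\xi_{t_*})^2 .$$
Thus $\xi_{t_*}$ is concentrated, a contradiction. □

Say that $i$ *leads* at $\xi$ if $|\gamma_i\xi_i|\ge M(\xi)/2$. Put $\chi=\beta+12\varepsilon n^{1/3}$ and $\nu=96n^{-\delta}$. Our hypothesis on the noise gives
$$6\kappa\chi n^{1/3}\le\nu .\tag{15}$$

**Lemma 3.3.** *Let $\xi$ be concentrated. Every iterate $\zeta$ of $\xi$, including $\xi$ itself, satisfies the following when scaled so that $M(\zeta)=1$:*
$$\|\zeta\|\le6n^{1/3},\qquad\|R(\zeta,\cdot)\|\le\chi,\qquad\kappa\|R(\zeta,\zeta)\|\le\nu .$$
*An index that does not lead at one iterate never leads again.*

*Proof.* The first inequality implies the other two by (14) and (15). These imply $M(Q(\zeta))\ge1-\nu$. An index that does not lead at $\zeta$ has $|\gamma_iQ_i(\zeta)|\le1/4+\nu$, so it does not lead at $Q(\zeta)$ either.

It remains to propagate the first inequality. Concentration of $\xi$ implies that the sum of $\gamma_i^{-2}$ over its leading indices is at most $4n^{2/3}$. By induction, the same holds at $\zeta$. Splitting $\gamma\zeta^2$ into its leading and nonleading parts gives
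$$\|Q(\zeta)\|\le2n^{1/3}+(1/2+\chi)\|\zeta\|\le6n^{1/3}(1-\nu).\qquad\square$$

### 3.3 Breaking Ties

We next bound how strongly the first $t_0$ steps can contract any direction. The proof adapts the eigenvalue averaging argument of Wegner [1981]. It is here that we need the symmetry of $E$ in all three modes.

**Lemma 3.4.** *With probability at least $1-4t_0n^{-5}$, the Jacobians satisfy*
$$\sigma_{\min}(DQ^t(g))\ge\sigma_t:=n^{-10(2^t-1)}\qquad\text{for all }t\le t_0 .$$

*Proof.* Let $\mathcal M(\xi)$ be the symmetric operator $\Pi\hat Z(I,I,U^{-1}\xi)$ on $V$, with ordered eigenvalues $\lambda_l(\xi)$. Since $DQ(\xi)=2U\mathcal M(\xi)U^{-1}$, we have $\sigma_{\min}(DQ(\xi))\ge\min_l|\lambda_l(\xi)|$.

Also, $U\mathcal M(\mu)U^{-1}=I+R(\mu,\cdot)$, and $\|R(\mu,\cdot)\|\le\beta+2\varepsilon\sqrt n\le1/2$. As $\mathcal M(\mu)$ is symmetric, it follows that $\mathcal M(\mu)\succeq I/2$. Hence
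$$\lambda_l(\xi+s\mu)\ge\lambda_l(\xi)+s/2\qquad(s\ge0).\tag{16}$$

Fix $l$ and $t<t_0$, and put $\psi=\lambda_l\circ Q^t$. This function is locally Lipschitz, and so differentiable almost everywhere. Consider a point of differentiability with $\sigma_{\min}(DQ^t)\ge\sigma_t$. By (16), the derivative of $\psi$ along $(DQ^t)^{-1}\mu$ is at least $1/2$. This vector has length at most $\sqrt n/\sigma_t$, so $|\partial_i\psi|\ge\sigma_t/(2n)$ for some $i$.

On a line parallel to $e_i$, every solution of $\psi=a$ is a root of $\det(\mathcal M(Q^t(\cdot))-aI)$. This polynomial has degree at most $n2^t\le n^2$, and it vanishes identically for only finitely many $a$. The one-dimensional area formula gives, on every such line,
$$\int_{\{|\psi|\le s\}}|\partial_i\psi|\le2sn^2 .$$
The Gaussian density on the line is at most one. Therefore the event that $|\psi|\le s$ and $|\partial_i\psi|\ge\sigma_t/(2n)$ has probability at most $4sn^3/\sigma_t$.

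Sum over $i$ and $l$, and take $s=\sigma_tn^{-10}$. Outside an event of probability $4n^{-5}$, the bound at time $t$ implies $\sigma_{\min}(DQ^{t+1}(g))\ge s\sigma_t=\sigma_{t+1}$. □

A tie that lasts for many steps is destroyed by a very small change in one of the tied coordinates.

**Lemma 3.5.** *Let $\xi,\tilde\xi$ be concentrated, and let $m=O(\log^2n)$. Suppose that distinct indices $i,j$ both lead at $Q^m(\xi)$ and at $Q^m(\tilde\xi)$. If*
$$\tilde\xi-\xi=a(e_j/\gamma_j+u),\qquad\|u\|\le n^{-3},\qquad|a|\le M(\xi)/10,$$
*then $|a|=O(2^{-m}M(\xi))$.*

*Proof.* Scale both vectors so that $M(\xi)=1$. By Lemma 3.3, both indices lead at all times $t\le m$ in both trajectories. Let $\zeta_t$ be the multiple of $Q^t(\xi)$ with $\gamma_i\zeta_{t,i}=1$, and put $M_t=M(\zeta_t)$. Then $M_t\in[1,2]$, $|\gamma_j\zeta_{t,j}|\in[1/2,2]$ and $\|\zeta_t\|=O(n^{1/3})$. The update is
$$\zeta_{t+1}=\frac{Q(\zeta_t)}{1+\gamma_iR_i(\zeta_t,\zeta_t)}.\tag{17}$$
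Since $M_{t+1}\ge(1-O(\nu))M_t^2$, backward induction gives $\log M_t\le2^{t-m}\log2+O(\nu)$. As $\nu m=o(1)$, we obtain $\prod_{t<m}M_t=O(1)$. The same holds for the second trajectory, which we mark with tildes.

Let $d_t=\|\zeta_t-\tilde\zeta_t\|$. The two values of $R(\zeta,\zeta)$ differ by at most $4\chi d_t$. In (17), the numerators thus differ by at most $(M_t+\tilde M_t+4\chi)d_t$ and have norm $O(n^{1/3})$. The denominators equal $1+O(\nu)$ and differ by at most $4\kappa\chi d_t$. By (15),
$$d_{t+1}\le(M_t+\tilde M_t+O(\nu))d_t\le2M_t\tilde M_t(1+O(\nu))d_t .$$
The bounds on $u$ and $\kappa$ give $d_0=O(|a|/\gamma_j)$. Hence $d_t=O(2^t|a|/\gamma_j)$.

Now put $\phi_t=2^{-t}\log|\gamma_j\zeta_{t,j}|$. From (17),
$$\phi_{t+1}-\phi_t=2^{-t-1}\Big[\log\Big(1+\frac{\gamma_jR_j(\zeta_t,\zeta_t)}{(\gamma_j\zeta_{t,j})^2}\Big)-\log\big(1+\gamma_iR_i(\zeta_t,\zeta_t)\big)\Big].$$
The bracket differs between the two trajectories by $O(\kappa\chi d_t+\nu\gamma_jd_t)=O(\nu2^t|a|)$. The hypothesis on $\tilde\xi-\xi$ gives $|\phi_0-\tilde\phi_0|\ge|a|/2$, while $|\phi_m|,|\tilde\phi_m|\le2^{-m}$. Summing over $t$ yields
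$$|a|/2\le2^{1-m}+O(\nu m)|a| .$$
The claim follows because $\nu m=o(1)$. □

Combining these estimates shows that a single index soon leads alone.

**Lemma 3.6.** *There is $m=O(\log^2n)$ such that, with probability $1-O(t_0n^{-5})$, exactly one index leads at $Q^{t_0+m}(g)$, and some $Q^t(g)$ with $t\le t_0$ is concentrated.*

*Proof.* Fix $t\le t_0$ and $i\ne j$. Let $\mathcal B$ be the set of $g$ such that

- $n^{-5}\le\|g\|\le\sqrt{2n}$ and $\sigma_{\min}(DQ^t(g))\ge\sigma_t$;
- $Q^t(g)$ is concentrated;
- both $i$ and $j$ lead at $Q^{t+m}(g)$.

By Lemmas 3.2–3.4 and a union bound, it suffices to show that $\Pr(\mathcal B)=O(n^{-7})$.

The map $Q^t$ is the diagonal of a $2^t$-linear map of norm at most $(2n)^{2^t}$, and $2^t=O(\log n)$. Moreover, $DQ^t(g)g=2^tQ^t(g)$ by homogeneity. We can therefore choose $\Gamma=e^{O(\log^2n)}$, with $\Gamma\ge n^{10}$ and independent of $t,i,j,m$, that has two properties. The first and second derivatives of $Q^t$ have norm at most $\Gamma$ on the ball of radius $2\sqrt n$. On $\mathcal B$,
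$$\|DQ^t(g)^{-1}\|\le\Gamma,\qquad\Gamma^{-1}\le M(Q^t(g))\le\Gamma .$$

Tile $\mathbb R^r$ by cubes of diameter $\Gamma^{-4}$. Consider a cube containing a point $g_0\in\mathcal B$, and set $v=DQ^t(g_0)^{-1}e_j/\gamma_j$. Then $(\kappa\Gamma)^{-1}\le\|v\|\le\Gamma$.

Suppose that $g$ and $g+av$ both lie in $\mathcal B$ and in this cube. Then $|a|\le\Gamma^{-2}\le M(Q^t(g))/10$. By the bound on the second derivative,
$$Q^t(g+av)-Q^t(g)=a(e_j/\gamma_j+u),\qquad\|u\|\le\Gamma^{-2}.$$
Lemma 3.5 gives $|a|=O(2^{-m}\Gamma)$. Within the cube, each line parallel to $v$ therefore meets $\mathcal B$ in a set of diameter $O(2^{-m}\Gamma^2)$.

A cube of side $s$ projects onto a hyperplane with volume at most $\sqrt r\,s^{r-1}$. Hence $\mathcal B$ occupies a fraction $O(n\Gamma^62^{-m})$ of the cube. The Gaussian density varies by at most a factor of two on the cube. Summing over cubes gives $\Pr(\mathcal B)=O(n\Gamma^62^{-m})$. Take $m=\lceil8\log_2\Gamma\rceil$. □

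### 3.4 Recovery of the Eigenpairs

*Proof of Theorem 1.2.* By Lemmas 3.1 and 3.6, the event in Lemma 3.6 holds in the current round with probability at least $1-n^{-4}$. By Lemma 3.3, its unique leading index $j\notin F$ remains the unique leading index during all later projected updates.

Let $q=\|\xi-\xi_je_j\|/|\xi_j|$, so that $q\le6n^{4/3}$. Lemma 3.3 shows that every further update makes $\xi_j$ positive and satisfies
$$q'\le\frac{q/2+\chi(1+q)}{1-\nu}\le0.6q+2\chi .$$
After $O(\log n)$ further steps, and from then on, $q\le5\chi+n^{-2}$. Restoring the coordinates in $F$ increases the tangent of the angle to $e_j$ by at most $2\sqrt\beta$. Now let $q$ denote this tangent in $\mathbb R^n$. At the end of the projected updates we have $x_j>0$ and
$$\kappa q\le\kappa(5\chi+n^{-2}+4\varepsilon\sqrt n)=o(1).$$

While $q\le1/10$, an unprojected update keeps $x_j$ positive and satisfies
$$q'\le\frac{\kappa q^2+\varepsilon(1+q^2)}{\gamma_j-\varepsilon(1+q^2)}\le\frac{1.1(\kappa q^2+\varepsilon)}{\gamma_j}.$$
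As long as $\kappa q^2>\varepsilon$, this gives $2.2\kappa q'\le(2.2\kappa q)^2$. Hence $\kappa q^2\le\varepsilon$ after $O(\log\log(1/\varepsilon))$ steps. One step later $q\le2.2\varepsilon/\gamma_j$, and at all subsequent steps $q\le1.2\varepsilon/\gamma_j$.

The output therefore satisfies $\|\hat v-e_j\|\le q\le2\varepsilon/\gamma_j$, and
$$|\hat\gamma-\gamma_j|\le\varepsilon+2\gamma_jq^2+\kappa q^3\le2\varepsilon .$$
This establishes the hypothesis of Section 3.1 for the next round, with $F\cup\{j\}$ in place of $F$. A union bound over the $n$ rounds completes the proof. □

## 4 Implementation Remarks

**Restarts and cost.** Theorem 1.2 uses $O(n\log^2n)$ tensor contractions in total, apart from the doubly logarithmic accuracy term. Together with Theorem 1.1, it shows that at this iteration budget polynomially many restarts do not improve the worst-case noise exponent. This gives asymptotic support to the choice of Balle et al. to omit them.

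**Deflation.** Theorem 1.1 concerns the first eigenvector, so it applies under any deflation rule. Theorem 1.2 is proved for projection followed by unprojected refinement. If estimated rank-one terms are subtracted instead, our upper bound covers the first eigenpair only.

**Scope.** The perturbation (4) is adversarial and relies on exact equalities within blocks. We do not claim that sampling noise resembles it, or that the delay survives rounding or injected noise. We have no matching upper bound for $J\ge3$. The noise tolerance with an unrestricted number of iterations is also left open.
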